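# Sampling Hamiltonian cycles and long paths in sparse expanding networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-path in a network is an injective homomorphism from the chain on $k$ nodes. We study the problem of sampling one at random when $k$ is large. Let $G$ be a $d$-regular graph or digraph on $n$ nodes whose normalized adjacency matrix has second singular value at most $1-\gamma$, where $0<\gamma\le 1/2$. If $d\ge(\gamma^{-1}\log n)^{150}$, we show that the Hamiltonian paths and cycles of $G$ can be sampled and counted in randomized polynomial time, to any fixed inverse-polynomial accuracy. The result extends to weighted networks under corresponding bounds on the weights. If $d\ge(\gamma^{-1}\log n)^{8}$, we obtain the same conclusion for $k$-paths with $k\le n(\gamma/\log n)^{8}$. The main ingredients are a stability inequality for cycle covers without short cycles, a branching process that computes their marginals, and a proof that such a cover is a single cycle with inverse-polynomial probability.

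## 1. Introduction

A sparse network is often studied through random copies of a small template, or *motif*. Lyu, Mémoli and Sivakoff [16] developed this idea into a framework for network data analysis. Their leading example is the subgraph induced on a uniformly random $k$-path.

Their Markov chains sample homomorphisms, which may repeat nodes, and they obtain paths by waiting for an injective sample. This works for short paths. On an undirected $d$-regular graph, however, a uniform homomorphism from the $k$-chain is injective with probability at most $(1-1/d)^{k-2}$. Some hypothesis on the network is needed to do much better, since the case $k=n$ contains the Hamiltonian path problem.

We show that a spectral gap and polylogarithmic degree suffice, both for $k\le n/\mathrm{polylog}(n)$ and for $k=n$.

### 1.1. Our approach and contribution

- We sample and count Hamiltonian paths and cycles in polynomial time on every regular network with gap $\gamma$ and degree at least $(\gamma^{-1}\log n)^{150}$ (Theorem 2.1).
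- We do the same for $k$-paths with $k\le n(\gamma/\log n)^8$ when the degree is at least $(\gamma^{-1}\log n)^8$ (Theorem 2.2).

A Hamiltonian cycle is a permutation of the nodes with one cycle. Permutations supported on the edges of a network can be sampled by the algorithm of Jerrum, Sinclair and Vigoda [11]. Rejection from that distribution does not help on sparse networks, where one expects a polynomial number of short cycles. We work instead with permutations conditioned to have no short cycle.

The key observation is that permuting the columns of a matrix preserves its singular values. Hence the alternating walk associated with a permutation mixes rapidly for *every* permutation. This gives a linear recursion for the marginals of the conditioned measure, with a small kernel, which we solve by simulation. It also shows that the cycles of the conditioned permutation resemble random walks, which lets us merge them at polynomial cost.

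The results have three limitations. The range $n(\gamma/\log n)^8<k<n$ remains open. The accuracy is $n^{-a}$ for any fixed $a$, which is formally weaker than a fully polynomial scheme. The exponents are not optimized, and the statements are asymptotic.

### 1.2. Background and related work

On arbitrary graphs, $k$-paths can be approximately counted in time $2^k\mathrm{poly}(n)$, by recent work of Panolan, Saurabh, Zehavi and Xue [18] and of Koana [12]. Bressan [2] samples small connected subgraphs, and Randall and Sinclair [19] give self-testing algorithms for self-avoiding walks on lattices.

Polynomial-time sampling of Hamiltonian cycles is known for graphs of minimum degree $(1/2+\varepsilon)n$, by Dyer, Frieze and Jerrum [4], and for random regular graphs [6]. See [7] for random digraphs. The idea of rejecting from cycle covers comes from these works. For spectral expanders, Hamiltonicity was proved in [14, 3], and by Bradač and Janzer [1] for undirected graphs under a hypothesis of the same form as ours. Krivelevich [13] determined the number of Hamiltonian cycles in strong expanders up to a factor $e^{o(n)}$. We know of no earlier polynomial-time sampler or approximation scheme for general sparse expanders.

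We use switchings in the tradition of McKay and Wormald [17]. See Granet and Joos [8] for edge probabilities of random perfect matchings in robust expanders, and Liebenau and Wormald [15] for contractive recursions between ratios of counts. Solving a linear recursion by simulation goes back to von Neumann and Ulam [5]. Coupling typical configurations follows Hayes and Vigoda [10].

### 1.3. Organization

Section 2 describes the algorithms and states the main theorems. Section 3 states the estimates on cycle covers, and Section 4 gives examples. The proofs are in Appendices A–D.

### 1.4. Notation

Throughout, $0<\gamma\le1/2$, $n$ is sufficiently large, and
$$\tau=\lceil(\log n)^2/\gamma\rceil\le(\gamma^{-1}\log n)^2 .$$
Implied constants are absolute. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-b})$ for every fixed $b$, uniformly in all other parameters.

We write $J$ for an all-ones matrix, $\|\cdot\|$ for the operator norm, and $P[S,S']$ for a submatrix. We put $P(x,S)=\sum_{y\in S}P(x,y)$ and define $P(S,x)$ likewise. An *arc* of a permutation $\sigma$ is a set of consecutive nodes on one of its cycles, possibly the whole cycle.

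## 2. Path sampling and sampling algorithms

### 2.1. Random injective homomorphisms

In the framework of [16], a network has edge weights $P$ and node weights $\alpha$. An injective homomorphism from a chain or cycle motif is sampled with probability proportional to the product of its edge and node weights. When the motif has $n$ nodes, the node weights contribute a constant factor. So we define the *weight* of a directed Hamiltonian path or cycle to be the product of $P$ over its edges.

**Definition 2.1** (Flat network). A nonnegative $N\times N$ matrix $P$ is *$(\delta,\gamma)$-flat* if its entries are at most $\delta$, its row and column sums lie in $[1-\delta,1]$, and $\|P-J/N\|\le1-\gamma$.

A $d$-regular graph or digraph with adjacency matrix $A$ has *gap $\gamma$* if $\|A/d-J/n\|\le1-\gamma$. In that case $A/d$ is $(1/d,\gamma)$-flat.

### 2.2. Sampling Hamiltonian paths and cycles

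Call a cycle *short* if it has at most $\tau$ nodes. Let $\mu$ be the law on permutations without short cycles in which $\sigma$ has probability proportional to $\prod_vP(v,\sigma v)$.

**Definition 2.2** (Cover sampler). Reveal a sample $\sigma$ of $\mu$ as follows.

1. Give each node an independent uniform stamp in $[0,1]$. Reveal $\sigma x$ for the nodes $x$ with stamp above $p=\tau^{-14}$, in decreasing order of stamps.
2. Each remaining node ends a maximal path of revealed edges, called its *segment*. List the remaining nodes whose segments have at most $\tau$ nodes, and reveal their images.
3. No completion can now contain a short cycle. Sample a completion by the algorithm of [11].
4. Return $\sigma$ if it is a single cycle. Otherwise start again.

The conditional probabilities in steps 1 and 2 are computed by Proposition 3.2.

**Theorem 2.1** (Hamiltonian paths and cycles). *Fix $a>0$ and let $n\ge n_0(a)$. Suppose we are given $\gamma$ and a rational $n\times n$ matrix $P$ that is $((\gamma/\log n)^{150},\gamma)$-flat. In randomized polynomial time one can*

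*(i) sample a Hamiltonian cycle with probability proportional to its weight, up to total variation error $n^{-a}$;*

*(ii) estimate the total weight of the Hamiltonian cycles within a factor $1\pm n^{-a}$, with probability at least $1-n^{-a}$.*

*The same holds for Hamiltonian paths. The degree of the polynomial depends only on $a$.*

### 2.3. An MCMC algorithm for shorter paths

**Definition 2.3** (Window chain). Let $(x_1,\dots,x_k)$ be a path in a regular graph or digraph, and put $w=4\tau$. Choose $s\in\{1-w,\dots,k-1\}$ uniformly. Draw a uniform walk that agrees with $x$ outside the window $\{s+1,\dots,s+w\}\cap[k]$. Move to it if it is a path.

This chain is reversible for the uniform law $\nu_k$ on $k$-paths. Our sampler grows a path one node at a time and runs the window chain after each extension.

**Theorem 2.2** (Paths of nearly linear length). *Fix $a>0$ and let $n\ge n_0(a)$. Let $G$ be a $d$-regular graph or digraph with gap $\gamma$. If $d\ge(\gamma^{-1}\log n)^8$ and $k\le n(\gamma/\log n)^8$, then in randomized polynomial time one can sample from $\nu_k$ up to total variation error $n^{-a}$. One can also estimate the number of $k$-paths within a factor $1\pm n^{-a}$, with probability at least $1-n^{-a}$.*

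## 3. Stability inequalities for cycle covers

Contracting revealed segments produces nodes of different sizes, so we need a slightly more general setting.

A *model* consists of a $(\delta,\gamma/2)$-flat matrix $P$ on $N\le n$ nodes, with $\delta\le\tau^{-12}$, and a positive integer size for each node. A cycle is *short* if the sizes of its nodes sum to at most $\tau$. A *cover* is a permutation without short cycles. A *pinning* is a set $\Phi$ of edges with distinct tails, distinct heads and no short cycle. Put
$$w_\Phi(\sigma)=\prod_{v\notin\mathrm{tails}(\Phi)}P(v,\sigma v),\qquad Z(\Phi)=\sum_{\text{covers }\sigma\supseteq\Phi}w_\Phi(\sigma),$$
$$\mathrm{dens}(\Phi)=\max_v\max\{P(v,\mathrm{heads}(\Phi)),\,P(\mathrm{tails}(\Phi),v)\}.$$
We write $w=w_\emptyset$ and $\mu=w/Z(\emptyset)$. If $\Phi+xy$ is a pinning with one more edge than $\Phi$, then
$$\mu(\sigma x=y\mid\sigma\supseteq\Phi)=P(x,y)\,Z(\Phi+xy)/Z(\Phi).\tag{1}$$

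**Proposition 3.1** (Stability under pinning). *In every model $Z(\emptyset)>0$. If $\Phi+xy$ is a pinning and $\theta:=\tau^2(\mathrm{dens}(\Phi)+\tau\delta)\le1/\tau$, then*
$$Z(\Phi+xy)=(1+O(\theta))\,Z(\Phi).$$

This error is too large to accumulate over $n$ steps of the sampler, but the correction can be computed.

**Proposition 3.2** (Computing marginals). *Fix $b>0$. Given a model and a pinning $\{xy\}$, one can estimate $Z(\{xy\})/Z(\emptyset)$ within $n^{-b}$ in randomized polynomial time, with failure probability at most $n^{-b}$.*

**Theorem 3.1** (Probability of a single cycle). *There is an absolute constant $C$ such that, if $P$ is $(\tau^{-70},\gamma)$-flat on $n$ nodes of size one, then $\mu(\sigma\text{ is a single cycle})\ge n^{-C}$.*

## 4. Examples

**Example 4.1** (Expanders). Theorem 2.1 applies to every $d$-regular graph whose nontrivial eigenvalues have modulus at most $0.99d$, provided $d\ge(100\log n)^{150}$.

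**Example 4.2** (Small-world networks). Take the edge-disjoint union of any $d_1$-regular graph, such as a ring lattice, and a $d_2$-regular graph with gap $1/2$. By the triangle inequality it has gap $\gamma=d_2/(2d_1+2d_2)$. Both theorems apply when $d_1+d_2\ge(\gamma^{-1}\log n)^{150}$. Such networks can have clustering coefficient bounded away from zero.

**Example 4.3** (Irregular networks). Multiplying rows and columns by positive numbers scales the weights of all Hamiltonian cycles by the same factor. So the statement for cycles in Theorem 2.1 covers every network that is given with such a rescaling to a matrix satisfying its hypothesis.

## Appendix A. Proof of the stability inequality and computation of marginals

Suppose a nonnegative square matrix has row and column sums in $[1-\delta,1]$, with deficit vectors $r$ and $c$. Adding $E=rc^{T}/\sum_vr_v$ makes it doubly stochastic, where $E=0$ if there is no deficit. We call the result its *completion*. The entries, row sums, column sums and norm of $E$ are at most $\delta$.

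Fix a model and let $Q=P+E$ be the completion of $P$. For a permutation $\sigma$, put $P_\sigma(u,v)=P(u,\sigma v)$ and $Q_\sigma(u,v)=Q(u,\sigma v)$. Then $Q_\sigma$ is doubly stochastic and $\|Q_\sigma-J/N\|\le1-\gamma/4$. Hence
$$N\,Q_\sigma^t(u,v)=1+\mathrm{negl}\qquad\text{for all }\sigma,u,v\text{ and }t\ge\tau.\tag{2}$$

**Lemma A.1.** *Fix a permutation $\sigma$, a set $U$ and an integer $r\ge1$. Write $u\sim v$ if $v=\sigma^ju$ for some $|j|\le r$. Suppose $\beta\ge\delta$ bounds $Q_\sigma(x,S)$ and $Q_\sigma(S,x)$ for every $x$, whenever $S=U$ or $S=\{v:v\sim u\}$ for some $u$. Let $t\in\{3\tau,3\tau+1\}$ and fix $x_0,x_t$. Then the walks $x_0,\dots,x_t$ whose interior nodes avoid $U$ and are pairwise unrelated have total $P_\sigma$-weight $(1-O(\tau^2\beta))/N$.*

*Proof.* Write $K=Q_\sigma$. The bounds by $\beta$ hold for all positive powers of $K$. By (2), the total $K$-weight of all walks from $x_0$ to $x_t$ is $(1+\mathrm{negl})/N$. We subtract three kinds of contributions.

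The weight that uses $E$ at a given step is at most $2\delta/N$, because (2) applies on one side of that step. For the same reason, the weight of walks with $x_i\in U$ is at most $2\beta/N$ for each interior $i$. For interior $i<j$, the weight of walks with $x_i\sim x_j$ is
$$\sum_{u\sim v}K^i(x_0,u)K^{j-i}(u,v)K^{t-j}(v,x_t).$$
One of the three exponents is at least $\tau$. Bound that factor by $2/N$. The sum of the product of the other two factors is at most $\beta$. There are $O(\tau^2)$ contributions in all. ∎

Let $x_0,\dots,x_{t-1}$ be distinct nodes and put $x_t=x_0$. *Switching* $\sigma$ along this sequence gives the permutation $\sigma'$ with $\sigma'x_i=\sigma x_{i+1}$ that agrees with $\sigma$ elsewhere. The sequence and $\sigma'$ determine $\sigma$. For any set $D$ containing the $x_i$,
$$\prod_{v\in D\setminus\{x_0\}}P(v,\sigma v)\prod_{i=0}^{t-1}P_\sigma(x_i,x_{i+1})=\prod_{v\in D}P(v,\sigma'v)\prod_{i=1}^{t-1}P_{\sigma'}(x_i,x_{i-1}).\tag{3}$$
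We call the two products over $i$ the *forward* and *backward* weights. Deleting the edges leaving the $x_i$ cuts the affected cycles into paths, called *pieces*. Switching reassembles the same pieces.

*Proof of Proposition 3.1.* Put $T=3\tau+1$. Call a switching along $x_0=x,x_1,\dots,x_{T-1}$ *valid* if no $x_i$ is a tail of $\Phi$, the permutation $\sigma$ is a cover containing $\Phi+xy$, and $\sigma'$ is a cover.

For a cover $\sigma\supseteq\Phi+xy$, let $f(\sigma)$ be the total forward weight of the valid switchings starting from it. For a cover $\sigma'\supseteq\Phi$, let $f'(\sigma')$ be the total backward weight of those ending at it. By (3),
$$\sum_\sigma w_{\Phi+xy}(\sigma)f(\sigma)=\sum_{\sigma'}w_\Phi(\sigma')f'(\sigma').\tag{4}$$
The forward walk goes from $x$ to $x$ in $T$ steps. The backward walk goes from $z=\sigma'^{-1}y$ to $x$ in $T-1$ steps. By (2), both $Nf$ and $Nf'$ are at most $1+\mathrm{negl}$.

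*Upper bound.* Apply Lemma A.1 to $\sigma$ with $r=\tau$ and $U=\mathrm{tails}(\Phi)\cup\{v:v\sim x\}$. We may take $\beta=\mathrm{dens}(\Phi)+O(\tau\delta)$. For each walk counted by the lemma, every piece is a whole cycle of $\sigma$ or has more than $\tau$ nodes, so the switching is valid. Thus $Nf(\sigma)\ge1-O(\theta)$ for every $\sigma$. By (4),
$$Z(\Phi+xy)\le(1+O(\theta))Z(\Phi).\tag{5}$$
This argument needs only that $\theta$ be less than a small constant.

*Positivity.* Covers exist because $N>\tau$. Choose one with the fewest edges of weight zero. If $xy$ were such an edge, then $f(\sigma)>0$ for $\Phi=\emptyset$ would give a cover with fewer of them. Hence $Z(\emptyset)>0$.

*Lower bound.* Call $\sigma'\supseteq\Phi$ *exceptional* if $\sigma'x=y$, or if it contains a path from $y$ to $x$ that would form a short cycle with $xy$.

Such a path has between $1$ and $\tau$ edges outside $\Phi$. By (5), the covers containing a given path have total $w_\Phi$-weight at most $O(Z(\Phi))$ times the product of $P$ over those edges. For a fixed number of such edges, these products sum to at most $\delta$, since the head of the last one is prescribed. The case $\sigma'x=y$ is bounded directly by (5). So exceptional covers have total weight $O(\tau\delta)Z(\Phi)$.

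For nonexceptional $\sigma'$, apply Lemma A.1 with $r=\tau$ and
$$U=\mathrm{tails}(\Phi)\cup\{v:v\sim x\text{ or }v\sim z\}.$$
Undo the switching along a walk counted by the lemma. Every piece is a whole cycle of $\sigma'$ or has more than $\tau$ nodes, with two possible exceptions. A piece from $y$ to $x$ closes into a cycle that is not short, since $\sigma'$ is nonexceptional. A piece from $\sigma'x$ to $z$ is followed in $\sigma$ by the piece starting at $\sigma'x_{T-2}$, whose total size exceeds $\tau$. So the switching is valid, and $Nf'(\sigma')\ge1-O(\theta)$. Now (4) gives the lower bound. ∎

*Proof of Proposition 3.2.* Put $\zeta(\Phi)=Z(\Phi)/Z(\emptyset)$. If $|\Phi|\le\tau^4$, then $\theta=O(\tau^{-6})$, and so $\zeta(\Phi)=1+O(\tau^{-2})$.

Let $\Phi+xy$ be a pinning with at most $\tau^4/2$ edges. Define the nonnegative defects
$$e(\sigma)=Q_\sigma^T(x,x)-f(\sigma),\qquad e'(\sigma')=Q_{\sigma'}^{T-1}(\sigma'^{-1}y,x)-f'(\sigma').$$
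By (2) and (4),
$$\zeta(\Phi+xy)-\zeta(\Phi)=\frac{N}{Z(\emptyset)}\sum_\sigma w_{\Phi+xy}(\sigma)e(\sigma)-\frac{N}{Z(\emptyset)}\sum_{\sigma'}w_\Phi(\sigma')e'(\sigma')+\mathrm{negl}.\tag{6}$$
The previous proof shows that both terms on the right are $O(\tau^{-6})$.

*A local test.* The number $e(\sigma)$ is the failure probability of the following test, which queries values of $\sigma$ and $\sigma^{-1}$.

Start at $x$ and take $T$ steps. From a node $u$, draw $v$ from $Q(u,\cdot)$, mark the step with probability $E(u,v)/Q(u,v)$, and move to $\sigma^{-1}v$. Then query $\sigma u,\dots,\sigma^\tau u$ for every visited node $u$. The test *fails* if the walk ends at $x$ and either has a marked step or does not define a valid switching.

The queries decide validity, because a new short cycle passes through a visited node and has at most $\tau$ nodes. The test reveals $O(\tau^2)$ edges. Its course depends on $\sigma$ only through the answers, so
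$$e(\sigma)=\sum_{\Psi\subseteq\sigma}g(\Psi).$$
Here $g(\Psi)$ is the probability that the test, answered according to the pinning $\Psi$, fails and that its revealed edges together with $\Phi+xy$ form exactly $\Psi$.

*Simulating the test.* Run the test without a permutation. Answer a query from the pinned and revealed edges when possible. Otherwise, answer a query for $\sigma u$ by $v$, or a query for $\sigma^{-1}v$ by $u$, with probability $P(u,v)$. Abort with the leftover probability, or if the edges cease to form a pinning.

Let $\kappa^+(\Psi)/N$ be the probability that this simulation fails with final pinning $\Psi$. It equals $g(\Psi)$ times the product of $P$ over $\Psi\setminus(\Phi+xy)$. Hence the first term on the right of (6) is $\sum_\Psi\kappa^+(\Psi)\zeta(\Psi)$. Since $\zeta(\Psi)\ge1/2$, it follows that $\sum_\Psi\kappa^+(\Psi)=O(\tau^{-6})$.

The backward test starts from the pinning $\Phi$, first queries $\sigma'^{-1}y$, and takes $T-1$ steps. It gives coefficients $\kappa^-$ for the second term in the same way.

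*Solving the recursion.* Add the edges of a pinning $\Phi$ in lexicographic order and sum (6). This gives
$$\zeta(\Phi)=1+\sum_\Psi\big(\mathcal K^+(\Phi,\Psi)-\mathcal K^-(\Phi,\Psi)\big)\zeta(\Psi)+\mathrm{negl}.\tag{7}$$
Here $\mathcal K^\pm\ge0$ and $\sum_\Psi(\mathcal K^++\mathcal K^-)(\Phi,\Psi)\le1/\tau$. Only pinnings with $|\Psi|\le|\Phi|+O(\tau^2)$ occur.

Start a branching process with one particle of type $\{xy\}$ and sign $+$. A particle of type $\Phi$ runs $N$ independent copies of each of its $2|\Phi|$ simulated tests. Every failure produces a child whose type is the final pinning. The child keeps its parent's sign for a forward test and takes the opposite sign for a backward test.

Let $X$ be the signed number of particles in generations $0,\dots,\tau-1$. All types up to generation $\tau$ have $O(\tau^3)$ edges, so we may iterate (7) $\tau$ times. The remainder is $O(\tau^{-\tau})$, and hence $\mathbb EX=\zeta(\{xy\})+\mathrm{negl}$.

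The generation sizes $W_t$ satisfy
$$\mathbb EW_{t+1}^2\le\tau^{-2}\,\mathbb EW_t^2+\tau^{-1}\,\mathbb EW_t.$$
So $\mathbb EW_t^2\le1$ for all $t$, and $\mathbb EX^2\le\tau^2$. Since $\tau\le n$, an average of polynomially many copies of $X$ has the required accuracy, by Chebyshev's inequality. The expected running time is polynomial, and Markov's inequality lets us impose a polynomial time limit. ∎

## Appendix B. Proof of the bound on the probability of a single cycle

We use the following consequence of the matrix Freedman inequality [20]. Let $H_i$ be adapted positive semidefinite matrices of order at most $n$. Suppose that $\|H_i\|\le R$ and $\|\sum_i\mathbb E[H_i\mid\text{past}]\|\le M$ almost surely. Then for $0<\varepsilon\le1$,
$$\mathbb P\Big(\Big\|\sum_i\big(H_i-\mathbb E[H_i\mid\text{past}]\big)\Big\|\ge\varepsilon M\Big)\le2n\,e^{-\varepsilon^2M/(3R)}.\tag{8}$$

In this appendix $\delta=\tau^{-70}$, $B=P-J/n$, $\lambda=1-\gamma$, and
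$$m=\lceil n\tau^{-4}\rceil,\qquad m_0=\lceil n\tau^{-18}\rceil,\qquad\rho=m_0/n,\qquad\varepsilon=\tau^{-14}.$$
Flatness implies $n\ge\tau^{70}/2$. A cycle is *small* if it has at most $m$ nodes. Let $\ell_\sigma(v)$ be the length of the cycle through $v$, and put
$$Y(\sigma)=\sum_v\ \sum_{\tau<j\le\min(m,\ell_\sigma(v))}\frac{P(\sigma^{j-1}v,v)}{j}.$$

**Lemma B.1.** *There is an integer $c_0=O(\log n)$ such that the following hold simultaneously with $\mu$-probability at least $1/2$.*

*(T1) $P(x,I)$ and $P(I,x)$ are at most $(1+\varepsilon)\rho$ for all nodes $x$ and all arcs $I$ with $|I|\le m_0$.*

*(T2) $\|B[I,I']\|\le(1+\varepsilon)\lambda\rho$ for all disjoint arcs with $|I|,|I'|\le m_0$.*

*(T3) There are at most $c_0$ small cycles, and $Y(\sigma)\le c_0$.*

*Proof.* Suppose that a possibly empty arc $I$ has been revealed by following $\sigma$ from a fixed node for a fixed number of steps. Fix $v_0\notin I$ and reveal $v_{t+1}=\sigma v_t$ successively. Let $\Phi_t$ be the set of all edges revealed after $t$ steps.

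For $\Delta\in[\rho,2m/n]$, let $G_t$ be the event that $v_0,\dots,v_t$ are distinct and outside $I$, and that $\mathrm{dens}(\Phi_i)\le\Delta$ for all $i<t$. Apply (1) and Proposition 3.1 to the last $\tau$ steps, and then use (2). For $t\ge\tau$ and every $v$, we get
$$\mu(v_t=v,\ G_t\mid\Phi_{t-\tau})\le(1+O(\tau^3\Delta))/n.\tag{9}$$

First take $\Delta=4\rho$. Let $(H_v)$ be positive semidefinite matrices determined by $I$, with $\|H_v\|\le\delta$ and $\|\sum_vH_v\|\le M$, where $M\ge\rho/4$. We claim that, except with negligible probability,
$$\Big\|\sum_{t<m_0}\mathbf 1_{G_t}H_{v_t}\Big\|\le(1+\varepsilon)\rho M.\tag{10}$$
Split the times $t\ge\tau$ into residue classes modulo $\tau$. By (9), the sum of the conditional means in each class has norm at most $(1+O(\tau^{-15}))\rho M/\tau$. Apply (8) with $\varepsilon/2$. The exponent is $\Omega(\varepsilon^2\rho^2/(\tau\delta))=\Omega(\tau^5)$. The first $\tau$ terms contribute at most $\tau\delta=o(\varepsilon\rho M)$. This proves the claim.

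Apply (10) to the scalars $H_v=P(x,v)$ and $H_v=P(v,x)$, with $M=1$, for all $x$. Suppose $I$ satisfies the bounds in (T1). Then induction on $t$ shows that $G_t$ holds for $t<m_0$ whenever $v_0,\dots,v_t$ are distinct and outside $I$. Taking $I=\emptyset$ and a union bound over $v_0$ gives (T1), except with negligible probability.

Every row and column of $B$ has squared Euclidean norm at most $\delta$. Take $I=\emptyset$, let $H_v$ be the outer square of row $v$, and put $M=\lambda^2$. Then (10) shows that every arc $I$ with at most $m_0$ nodes satisfies
$$\|B[I,[n]]\|^2\le(1+\varepsilon)\rho\lambda^2.$$
Now reveal such an arc $I$ first. If it satisfies this bound and those in (T1), let $H_v$ be the outer square of the column $B[I,v]$, and put $M=(1+\varepsilon)\rho\lambda^2$. A union bound in (10) over the two starting nodes and $|I|$ gives (T2), except with negligible probability.

By subdividing an arc, we see that (T1) implies
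$$P(x,I),\ P(I,x)\le|I|/n+2\varepsilon\qquad\text{for every arc }I.\tag{11}$$

Finally take $I=\emptyset$ and $\Delta=2m/n$. Under (T1), we have $\mathrm{dens}(\Phi_t)\le\Delta$ for all $t\le m$. For $\tau<j\le m$, inequality (9) gives
$$\mathbb E\big[\mathbf 1_{G_{j-1}}P(v_{j-1},v_0)\big]=O(1/n).$$
By one more use of Proposition 3.1, the probability that (T1) holds and $\ell_\sigma(v_0)=j$ is also $O(1/n)$. Divide by $j$ and sum over $v_0$ and $j$. On the event (T1), both $Y$ and the number of small cycles have expectation $O(\log n)$. Markov's inequality gives (T3). ∎

*Proof of Theorem 3.1.* Let $\mathcal T$ be the set of covers satisfying (T1)–(T3). Let $\mathcal T_q$ be the set of permutations that differ from a member of $\mathcal T$ in at most $q$ values.

An arc $I$ of $\sigma\in\mathcal T_q$ is a disjoint union of at most $q+1$ arcs of that member of $\mathcal T$. Its complement is a disjoint union of at most $q+1+c_0+\tau^4$ such arcs. Applying (11) to both gives
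$$\big|P(x,I)-|I|/n\big|,\ \big|P(I,x)-|I|/n\big|\le\tau^{-9}\qquad\text{if }q\le4\tau^4.\tag{12}$$
We merge the cycles in three steps.

*Step 1: absorbing the small cycles.* Put $T=3\tau+1$. For $0\le c\le c_0$, let $\mathcal A_c$ be the set of covers in $\mathcal T_{(c_0-c)T}$ with exactly $c$ small cycles. The union of these sets contains $\mathcal T$.

We first check that $Y\le2c_0$ on $\mathcal A_c$. A term $(v,j)$ of $Y(\sigma)$ also occurs for the nearby member of $\mathcal T$, unless $\sigma^{i-1}v$ is a point of disagreement for some $1\le i<j$. For each $i$ there are at most $c_0T$ such nodes $v$. By (12), the terms of each with $j>i$ sum to at most $2m/(ni)$. So $Y$ increases by $O(c_0T\tau^{-4}\log n)=o(1)$.

Let $\sigma\in\mathcal A_c$, and let $x$ lie on a small cycle of length $j$. Apply Lemma A.1 to walks from $x$ to $x$ of length $T$, with $r=m$ and with $U$ the union of the small cycles. By (12) we may take $\beta=O(c_0\tau^{-4})$. The resulting switchings have total forward weight at least $1/(2n)$. All their pieces other than the cycle of $x$ have more than $m$ nodes, and that cycle is joined to one of them. Hence $\sigma'\in\mathcal A_{c-1}$.

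Given $\sigma'$, the pair $(v,j)$ with $v=\sigma x$ determines both ends of the backward walk, namely $\sigma'^{-1}v$ and $x=\sigma'^{\,j-1}v$. The backward weight for this pair is at most $2/n$. Take $D=[n]$ in (3), multiply by $P(x,v)/j$, and sum. We obtain
$$\frac{c}{2n}\,w(\mathcal A_c)\le\frac2n\sum_{\sigma'\in\mathcal A_{c-1}}w(\sigma')Y(\sigma')\le\frac{4c_0}{n}\,w(\mathcal A_{c-1}).$$
Thus $w(\mathcal A_c)\le(8c_0)^c\,w(\mathcal A_0)/c!$, and so
$$Z(\emptyset)\le2w(\mathcal T)\le n^{O(1)}w(\mathcal A_0).\tag{13}$$

*Step 2: forming a Hamiltonian path.* Let $w^-(\sigma)\ge w(\sigma)$ be the weight of $\sigma$ with the edge into node $1$ omitted. For $0\le c\le\tau^4$, let $\mathcal B_c$ be the set of permutations in $\mathcal T_{c_0T+2(\tau^4-c)}$ that have no small cycle and exactly $c$ cycles avoiding node $1$. The union of these sets contains $\mathcal A_0$.

Let $\sigma\in\mathcal B_c$ and $u=\sigma^{-1}1$. Choose a node $z$ on a cycle of length $j$ that avoids node $1$, and set $\sigma'u=\sigma z$ and $\sigma'z=1$. Then $\sigma'\in\mathcal B_{c-1}$ and
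$$w^-(\sigma)P(u,\sigma z)=w^-(\sigma')P(z,\sigma'^{-(j-1)}z).$$
By (12), the sum of $P(u,\sigma z)$ over that cycle is at least $j/(2n)$. Also, $\sigma'$ and $j$ determine $z$ and $\sigma$. Multiplying by $2n/j$ and summing gives
$$c\,w^-(\mathcal B_c)\le\sum_{\sigma'\in\mathcal B_{c-1}}w^-(\sigma')\sum_{m<j\le\ell_{\sigma'}(1)}\frac{2n}{j}P(z,\sigma'^{-(j-1)}z),$$
where $z=\sigma'^{-1}1$. By (12), each range $2^im<j\le2^{i+1}m$ contributes at most $4$ to the inner sum. So that sum is $O(\log n)$. As in Step 1, we conclude that
$$w(\mathcal A_0)\le n^{O(1)}w^-(\mathcal B_0).\tag{14}$$

*Step 3: closing the path.* Let $\sigma\in\mathcal B_0\subseteq\mathcal T_{3\tau^4}$. Number the positions along $\sigma$ from $1$ to $n$, starting at node $1$, and let $x_0$ be the last node. Some run of at least $n/(4\tau^4)$ consecutive positions is traversed in the same order by a member of $\mathcal T$.

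Put $h=4\tau$ and $g=\tau^{12}m_0$. Choose consecutive blocks $I_1,\dots,I_h$ of $g$ nodes each inside this run, avoiding its last node. Switch along $x_0,x_1,\dots,x_h$, where $x_i\in I_i$. Number the pieces so that piece $i$ ends at $x_i$ and piece $h+1$ ends at $x_0$. Then $\sigma'$ visits them in the order
$$1,3,\dots,h+1,2,4,\dots,h.$$
So $\sigma'$ is a single cycle, and it belongs to $\mathcal T_{4\tau^4}$.

To bound the forward weight, put $A_i=(n/g)P_\sigma[I_i,I_{i+1}]$ for $1\le i<h$. By (12), its row and column sums are $1\pm\eta$, with $\eta=\tau^{-3}$. Subdividing the blocks and using (T2) gives $\|A_i-J/g\|\le(1+\varepsilon)\lambda$. The completion $Q_i$ of $A_i/(1+\eta)$ therefore satisfies $\|Q_i-J/g\|\le1-\gamma/2$.

Any product of at least $\tau$ consecutive $Q_i$ has entries $(1+\mathrm{negl})/g$. As in Lemma A.1, the part added in one completion contributes $O(\eta/g)$ to an entry of $Q_1\cdots Q_{h-1}$. Hence every entry of $A_1\cdots A_{h-1}$ is at least $1/(2g)$. By (12), the first and last steps each have total weight at least $g/(2n)$. So the total forward weight is at least $(g/n)^h/(8n)$.

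For the backward weight, let $p_i$ and $p_i'$ be the positions of $x_i$ along $\sigma$ and $\sigma'$, counted from node $1$. The order of the pieces gives
$$p_1'=p_1,\qquad p_2'=p_0'+p_2-p_1,\qquad p_i'-p_{i-2}'=p_i-p_{i-1}\quad(3\le i\le h).$$
It follows that
$$p_{i-1}'=p_0'+p_i-p_i'\qquad(2\le i\le h).$$
Given $\sigma'$, fix $p_0'$ and the first position of $I_1$ along $\sigma$. There are at most $n^2$ choices. The nodes $x_0$ and $x_h=\sigma'^{-1}1$ are now determined. For $i=h,\dots,2$, the node $x_i$ confines $x_{i-1}$ to an arc of $\sigma'$ with at most $g$ nodes. By (12), the total backward weight is at most $2n^2(g/n)^{h-1}$.

By (3), $w^-(\mathcal B_0)$ is therefore at most $16n^4$ times the total weight of the Hamiltonian cycles. Together with (13) and (14), this proves the theorem. ∎

## Appendix C. Proof of correctness of the cover sampler

We use the following result of [11]. For a nonnegative rational matrix with positive permanent, one can estimate the permanent within a factor $1\pm\varepsilon$ with high probability. One can also sample a permutation in proportion to its weight, within total variation error $\varepsilon$. The time is polynomial in the input size and $1/\varepsilon$.

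Let $P$ be $(\tau^{-70},\gamma)$-flat, and keep the notation $B$ and $\lambda$. At any moment of Definition 2.2, let $X$ be the set of nodes with unrevealed images. Discard completed cycles, and contract each segment to a node whose size is its number of nodes. For segments $S,S'$, put
$$P'(S,S')=P(\text{end of }S,\ \text{start of }S')/s,$$
where $s$ is the largest row or column sum of $P[X,\sigma X]$. The conditional law of the unrevealed edges is the cover measure for $P'$ with these sizes.

**Lemma C.1.** *Fix a cover $\sigma$. Except with negligible probability over the stamps, every matrix $P'$ arising in steps 1 and 2 is $(\tau^{-12},\gamma/2)$-flat.*

*Proof.* Let $X_u$ be the set of nodes with stamp at most $u$. Choose a grid of polynomially many values $u\in[p,1]$, including both endpoints, with consecutive ratios at most $1+\tau^{-14}$. All the estimates below hold except with negligible probability. By (8),
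$$P(v,\sigma X_u),\ P(X_u,v)=(1+O(\tau^{-14}))\,u\qquad\text{for all }v.\tag{15}$$

Split $(0,u]$ into $\tau$ intervals of length $u'=u/\tau$, and let $X^1,\dots,X^\tau$ be the corresponding sets of nodes. Applying (8) to the outer squares of the rows of $B$ gives
$$\|B[X^i,[n]]\|^2\le(1+1/\tau)u'\lambda^2.$$
Given $X^i$, the other nodes belong to $X^j$, for $j\ne i$, independently with probability $u'/(1-u')$. A second application, to the columns, gives
$$\|B[X^i,\sigma X^j]\|\le(1+O(1/\tau))u'\lambda.$$
The diagonal blocks have absolute row and column sums at most $4u'$, by the scalar case of (8), and hence norm at most $4u'$. The norm of a block matrix is at most the norm of the matrix of its block norms. Therefore
$$\|B[X_u,\sigma X_u]\|\le(\lambda+O(1/\tau))\,u.\tag{16}$$

The nodes removed in step 2 form the set $X'$ of $x\in X_p$ such that $\sigma^{-t}x\in X_p$ for some $1\le t\le\tau$. For fixed $t$, the pairs $\{x,\sigma^{-t}x\}$ form a loopless multigraph of maximum degree two, so they split into three matchings. Within a matching, the events that a pair lies in $X_p$ are independent and have probability $p^2$. Thus (8) gives
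$$P(v,\sigma X'),\ P(X',v)\le6\tau p^2=O(\tau^{-13})\,p.$$

By monotonicity, every set $X$ that arises satisfies (16) for some grid value $u$, and satisfies (15) with error $O(\tau^{-13})$. Averaging (15) over $v$ shows that $|X|/n$, like $s$, equals $(1+O(\tau^{-13}))u$. The entries of $P'$ are at most $2\tau^{-56}$, and its row and column sums are $1-O(\tau^{-13})$. Finally,
$$\|P'-J/|X|\|\le\lambda+O(1/\tau)\le1-\gamma/2.\qquad∎$$

*Proof of Theorem 2.1.* The hypothesis implies that $P$ is $(\tau^{-70},\gamma)$-flat. Consider steps 1–3 with exact conditional probabilities. The output has law $\mu$ and is independent of the stamps. By Lemma C.1, except with negligible probability, Proposition 3.2 applies at every step.

The ratios that it estimates are $1+o(1)$, so its additive errors are also relative errors. By (1), we can couple the implemented procedure to the exact one with failure probability at most $n^{-b}$, for any fixed $b$. By Theorem 3.1, running $n^{C+1}$ trials with $b$ sufficiently large proves (i).

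For (ii), the total weight of the Hamiltonian cycles is $Z(\emptyset)\,\mu(\text{single cycle})$. The second factor is at least $n^{-C}$ and can be estimated by sampling. For the first, follow one run of steps 1 and 2. Each revealed edge multiplies $Z(\Phi)$ by $\zeta'/s$, where $\zeta'$ is the ratio estimated in the contracted model. At the end, $Z(\Phi)$ is the permanent of $P[X,\sigma X]$. Estimating this permanent and the at most $n$ ratios gives $Z(\emptyset)$ to the required accuracy.

For paths, multiply $P$ by $n/(n+1)$ and add a node whose row and column entries all equal $1/(n+1)$. The new matrix $P^+$ satisfies
$$P^+-\frac{J}{n+1}=\frac{n}{n+1}\Big(P-\frac Jn\Big)\oplus0.$$
It is $(\tau^{-70},\gamma)$-flat, with $\tau$ now defined from $n+1$. Its Hamiltonian cycles correspond to the directed Hamiltonian paths of $P$, and their weights differ by a known common factor. ∎

## Appendix D. Proof of convergence of the window chain

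Let $P=A/d$. The hypotheses of Theorem 2.2 give $d\ge\tau^4$, $k\le n\tau^{-4}$, and $nP^t(u,v)=1+\mathrm{negl}$ for $t\ge\tau$. Call a path with node set $S$ *sparse* if $P(v,S)$ and $P(S,v)$ are at most $2\tau^{-2}$ for every $v$.

**Lemma D.1.** *A sample from $\nu_k$ is sparse except with negligible probability.*

*Proof.* We use the following form of the local lemma [9]. Let $\mathcal F$ be a family of events determined by independent variables. For an event $\mathcal E$, let $\Gamma(\mathcal E)$ be the set of other members of $\mathcal F$ that share a variable with it. Suppose there are numbers $y_{\mathcal E}\in[0,1)$ such that
$$\mathbb P(\mathcal E)\le y_{\mathcal E}\prod_{\mathcal E'\in\Gamma(\mathcal E)}(1-y_{\mathcal E'})\qquad\text{for all }\mathcal E\in\mathcal F.$$
Then all members of $\mathcal F$ are avoided with positive probability. Conditioning on this multiplies the probability of any event $\mathcal E$ by at most $\prod_{\mathcal E'\in\Gamma(\mathcal E)}(1-y_{\mathcal E'})^{-1}$.

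Generate a walk by placing independent uniform nodes at every $\tau$-th position and joining them by random-walk bridges with independent seeds. Its density with respect to the stationary walk is $1+\mathrm{negl}$. Each position shares variables with $O(\tau)$ others.

Let $\mathcal F$ consist of the events $\{x_i=x_j\}$ for $i<j\le k$. Those involving a fixed position have total probability $O(\tau/d+k/n)=O(\tau^{-3})$. So the local lemma applies with $y_{\mathcal E}=2\mathbb P(\mathcal E)$. It follows that, under $\nu_k$, any $r$ positions in one residue class modulo $\tau$ take prescribed values with probability at most $(4/n)^r$.

Let $W$ count the positions in one class whose nodes lie in a given in- or out-neighborhood. Expanding $e^W$ as a product gives
$$\mathbb Ee^W\le\exp\big(8d(k/\tau+1)/n\big).$$
Hence $W\le8d(k/\tau+1)/n+\tau$, except with probability $e^{-\tau}$. Summing over the classes and dividing by $d$ gives at most $8(k+\tau)/n+\tau^2/d\le2\tau^{-2}$. A union bound finishes the proof. ∎

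*Proof of Theorem 2.2.* The *endpoints* of a window are those of the positions $s$ and $s'=s+w+1$ that lie in $[k]$. If the window has an endpoint, its proposal places a node $v$ at position $i$ with probability at most
$$2P^{i-s}(x_s,v)+2P^{s'-i}(v,x_{s'}),$$
where the term for a missing endpoint is omitted. Two given proposed nodes coincide with probability at most $2/d$. For a window with two endpoints, this holds because one of the three intervening gaps has length at least $\tau$.

For a sparse path, these bounds have two consequences.

(a) Every window is rejected with probability $O(1/\tau)$.

(b) For each node $v$, the probabilities that the proposal uses $v$, summed over all windows with an endpoint, total $O(1/\tau)$.

Let $x$ and $y$ be sparse paths that disagree on a set $D$ of positions. Use the same window in both chains. If the endpoints agree, use the same proposal. Otherwise, couple the proposals so that, except with negligible probability, they differ only within distance $\tau$ of a disagreeing endpoint. This is possible by the estimate on $P^\tau$.

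We sum the expected change in $|D|$ over all windows.

- Each position of $D$ lies in $w$ windows. By (a), the old disagreements that are erased contribute at most $-(w-O(1))|D|$.
- Each position of $D$ is an endpoint of at most two windows. These windows create at most $2(\tau+O(1))|D|$ disagreements in expectation.
- If the endpoints agree and only one chain accepts, the proposal uses $x_i$ or $y_i$ for some $i\in D$ outside the window. By (b), this contributes $O(w|D|/\tau)=O(|D|)$.

The total is at most $-\tau|D|$. Since there are fewer than $k+4\tau$ windows, one step contracts $\mathbb E|D|$ by a factor at most $1-1/(5k)$.

Start the two chains from independent samples of $\nu_k$ and run them for $5k\tau$ steps. By stationarity and Lemma D.1, both remain sparse except with negligible probability. So they coalesce except with negligible probability. Consequently the total variation distance to $\nu_k$ at that time is negligible when averaged over a starting point drawn from $\nu_k$.

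Let $N_j$ be the number of $j$-paths. Extend a sample from $\nu_j$ by a uniform unused out-neighbor of its last node. A sparse path has at least $d/2$ such neighbors, and $N_{j+1}\le dN_j$. Apart from negligible mass, the resulting law is therefore at most $2\nu_{j+1}$. After $5(j+1)\tau$ steps of the window chain, it is within negligible distance of $\nu_{j+1}$.

Starting from a uniform node and repeating this up to length $k$ gives the sampler. Each proposal can be drawn in polynomial time from the powers of $P$.

Finally, $N_{j+1}/N_j$ is the $\nu_j$-mean of the number of unused out-neighbors of the last node. This number lies in $[0,d]$ and has mean at least $d/3$. Estimating these ratios by sampling and multiplying them gives $N_k$ to the required accuracy. ∎

## References

1. D. Bradač and O. Janzer, *Hamiltonicity of regular sublinear expanders*, preprint.
2. M. Bressan, *Efficient and near-optimal algorithms for sampling small connected subgraphs*, arXiv:2007.12102.
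3. N. Draganić, R. Montgomery, D. Munhá Correia, A. Pokrovskiy and B. Sudakov, *Hamiltonicity of expanders: optimal bounds and applications*, arXiv:2402.06603.
4. M. Dyer, A. Frieze and M. Jerrum, *Approximately counting Hamilton paths and cycles in dense graphs*, SIAM J. Comput. 27 (1998).
5. G. Forsythe and R. Leibler, *Matrix inversion by a Monte Carlo method*, Math. Tables Aids Comput. 4 (1950).
6. A. Frieze, M. Jerrum, M. Molloy, R. Robinson and N. Wormald, *Generating and counting Hamilton cycles in random regular graphs*, J. Algorithms 21 (1996).
7. A. Frieze and S. Suen, *Counting the number of Hamilton cycles in random digraphs*, Random Structures Algorithms 3 (1992).
8. B. Granet and F. Joos, *Random perfect matchings in regular graphs*, Random Structures Algorithms 64 (2024).
9. B. Haeupler, B. Saha and A. Srinivasan, *New constructive aspects of the Lovász local lemma*, J. ACM 58 (2011).
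10. T. Hayes and E. Vigoda, *Coupling with the stationary distribution and improved sampling for colorings and independent sets*, Ann. Appl. Probab. 16 (2006).
11. M. Jerrum, A. Sinclair and E. Vigoda, *A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries*, J. ACM 51 (2004).
12. T. Koana, *Approximate counting of $k$-paths in $O^*(2^k)$ time*, arXiv:2609.26246.
13. M. Krivelevich, *On the number of Hamilton cycles in pseudo-random graphs*, Electron. J. Combin. 19 (2012).
14. M. Krivelevich and B. Sudakov, *Sparse pseudo-random graphs are Hamiltonian*, J. Graph Theory 42 (2003).
15. A. Liebenau and N. Wormald, *Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph*, J. Eur. Math. Soc. 26 (2024).
16. H. Lyu, F. Mémoli and D. Sivakoff, *Sampling random graph homomorphisms and applications to network data analysis*, arXiv:1910.09483.
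17. B. McKay and N. Wormald, *Uniform generation of random regular graphs of moderate degree*, J. Algorithms 11 (1990).
18. F. Panolan, S. Saurabh, M. Zehavi and J. Xue, *Counting paths and trees via exterior algebra*, arXiv:2609.14682.
19. D. Randall and A. Sinclair, *Self-testing algorithms for self-avoiding walks*, J. Math. Phys. 41 (2000).
20. J. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab. 16 (2011).
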